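# The loop expansion determines the lifetime exponent of supralinear excitatory spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike train statistics in networks of nonlinear Poisson neurons can be predicted by summing Feynman diagrams, ordered by their number of loops. In simulations of such networks, activity can run away while mean-field theory is still stable. We prove that, in excitatory networks, a single number governs both the diagrams and the runaway.

We consider a fixed finite network with regular, exponentially decaying filters, a linearly stable mean-field state, and fluctuation parameter $h$. Suppose the network is excitatory and strongly connected, and its transfer functions are entire power series with nonnegative coefficients on the range of their inputs, not all affine. This includes threshold-quadratic neurons with nonnegative drive, and exponential neurons. Let $S$ be the large-deviation cost of runaway. Then the $L$-loop coefficient of every cumulant is $L!\,S^{-L}e^{o(L)}$. As $h\to0$, the time to runaway is $e^{(S+o(1))/h}$, and the first $S/h$ loops give the cumulants before runaway with error at most $e^{-(S-o(1))/h}$.

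For networks with inhibition we prove one-sided versions of these statements. With alpha-function filters and quadratic or exponential transfer, the expansion diverges for almost every stable weight matrix.

## Introduction

A theory of a recurrent network should predict the statistics of its activity from its connectivity and its single-neuron dynamics. For linearly interacting point processes, cumulants of every order are known exactly [1, 2]. Nonlinear transfer couples each cumulant to higher ones. Ocker, Josić, Shea-Brown and Buice [3] organized this hierarchy as a loop expansion around mean-field theory, and Kordovan and Rotter [4] completed its one-loop terms and evaluated them analytically.

That work leaves two questions open. The first concerns the expansion itself: does it converge, how many loops should be kept, and how accurate is the result? The second concerns stability. In [3], simulated firing rates diverge at couplings for which mean-field theory is stable. Similar runaway affects point-process models fitted to recordings [5], and one-loop corrections have been examined as a way of predicting it [3, 6]. For weak fluctuations, however, escape from a stable state is exponentially rare, so no fixed number of loops can describe it.

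Here we answer both questions for excitatory networks, on the exponential scale. The diagrams grow factorially, and their growth rate is the reciprocal of the barrier to runaway. The same barrier fixes the best truncation order and its error. The smallest term of the loop expansion therefore measures the rate at which the network runs away. For networks that contain inhibition, we show that the expansion is still exponentially accurate and, in the standard models, that it almost always diverges.

The idea that large orders of perturbation theory reflect the decay of a metastable state goes back to Bender and Wu [7] and to Lipatov [8]. It has been proved for anharmonic oscillators and some Euclidean field theories [9–11], and applied formally to Langevin dynamics near equilibrium [12, 13]. Those arguments use a self-adjoint operator or an explicit equilibrium measure. A spiking network has neither, and it has memory and state-dependent jump noise. For nonlinear Hawkes processes in the scaling used here, the closest rigorous results that we know are the mean-field limit [14] and the finite-time central limit and large deviation theorems of Gao and Zhu [15].

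## Results

### The network and its loop expansion

The network has finitely many units, with continuous transfer functions $\phi_i\ge0$, constant drives $\lambda_i$ and causal filters $g_{ij}$. Fix a mean-field state
$$\bar r_i=\phi_i(\bar u_i)>0,\qquad \bar u_i=\lambda_i+\sum_j\bar r_j\int g_{ij}.$$
Put $\psi_i(x)=\phi_i(\bar u_i+x)$ and $D=\operatorname{diag}\psi_i'(0)$. Unit $i$ has spike count $N_i$ and intensity $h^{-1}\psi_i(x_i(t-))$, where
$$x_i(t)=\sum_j\int_{[0,t]}g_{ij}(t-t')\big(h\,dN_j(t')-\bar r_j\,dt'\big).\tag{1}$$
Thus $x_i$ is the deviation of the input from $\bar u_i$, with activity before time $0$ set to its mean-field value.

The parameter $h$ is the loop-counting variable of [3]. Replacing each neuron by $1/h$ copies, with weights multiplied by $h$, gives (1). For quadratic transfer, one may instead multiply the weights by $\sqrt h$ and divide the drives by $\sqrt h$.

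We assume throughout:

- **(A1)** Each $g_{ij}$ is absolutely continuous on $[0,\infty)$, with $|g_{ij}|+|g_{ij}'|\le Ce^{-\gamma t}$ for some $\gamma>0$.
- **(A2)** Each $\psi_i$ agrees near $0$ with an entire function.
- **(A3)** The state is linearly stable: $\det(I-D\hat g(z))\ne0$ for $\operatorname{Re}z\ge0$, where $\hat g$ is the Laplace transform.

Let $\tau_R=\inf\{t:\max_i|x_i(t)|\ge R\}$. Call $R>0$ *admissible* if the agreement in (A2) holds at all values in $[-R,R]$ that $x_i$ can take. Small $R$ are always admissible. From now on $\psi_i$ denotes the entire function.

A unit with $\phi_i\equiv1$ and no outgoing filters is a *readout*, and the other units are *neurons*. The input to a readout is a filtered spike train. Joint cumulants of the $x_i$ therefore include those of smoothed spike trains, at any lags.

Let $K=g+g*DK$. This is the filtered propagator $g*\Delta$ of [3]. Set
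$$\omega_j(x)=\psi_j(x)-\psi_j(0)-\psi_j'(0)x,\qquad b(p)=e^p-1-p,$$
$$V_j(p,x)=p\,\omega_j(x)+b(p)\psi_j(x).$$
For $F=x_{i_1}(T)\cdots x_{i_n}(T)$, the Feynman rules of [3] give the formal moment series
$$\sum_L\mu_L(T)h^L=\sum_{\nu\ge0}\frac1{\nu!}\Big\langle F\,\Big(\frac1h\sum_j\int_0^TV_j(p_j(t),x_j(t))\,dt\Big)^{\nu}\Big\rangle_0.\tag{2}$$
The bracket sums over all pairings of the factors $x$ (in-legs) with the factors $p$ (out-legs). The pair $x_i(t),p_j(t')$ has weight $hK_{ij}(t-t')$ if $t>t'$, and zero otherwise. Cumulants are obtained by keeping only connected diagrams.

Fix $n\ge1$ and $i_1,\dots,i_n$. Let $c_L$ be the sum of the connected diagrams with $L$ loops, in the limit $T\to\infty$. It is the coefficient of $h^{n-1+L}$. We compare $\sum_Lc_Lh^L$ with the true cumulant before escape,
$$\mathcal C_h=h^{1-n}\,\big\langle x_{i_1}(T)\cdots x_{i_n}(T)\ \big|\ \tau_R>T\big\rangle_c .$$
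Here $T=T(h)$ is any observation time with $hT\to\infty$ and $h\log T\to0$, for example $T=h^{-2}$.

### The cost of runaway activity

Let $\Psi_j$ and $\Omega_j$ be obtained from $\psi_j$ and $\omega_j$ by taking absolute values of the Taylor coefficients at $0$. Let $|K|$ be the entrywise absolute value of $K$. Raising a Poisson rate from $r$ to $r+v$ has large-deviation cost
$$\ell(v\,|\,r)=(r+v)\log(1+v/r)-v$$
per unit time.

A *path* is a pair of bounded measurable functions $x,v\ge0$ on a bounded time interval such that
$$x=|K|*(\Omega(x)+v),\tag{3}$$
with the convolution starting at the beginning of the interval. We call $v$ its *control* and $\sum_j\int\ell(v_j\,|\,\Psi_j(x_j))\,dt$ its *cost*. Define
$$S_R=\inf\{\text{cost of a path on which some }x_i\text{ reaches }R\},\qquad S=\sup_RS_R .$$

When the filters and Taylor coefficients are nonnegative, (3) says that $x$ is the input produced by firing at rates $\psi(x)+v$. The cost is then the usual rate function [15].

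As an example, take one neuron with $g(t)=we^{-t}$, $w>0$, and quadratic or exponential transfer. Let $u_-<u_+$ be its stable and unstable mean-field inputs. Between them, define $P(u)>0$ by
$$\frac{e^P-1}{P}=\frac{u-\lambda}{w\phi(u)}.$$
Then $\ell(v|\phi)\ge Pv-\phi\,b(P)=P\dot u/w$, with equality when $v=(e^P-1)\phi$. Hence $S=w^{-1}\int_{u_-}^{u_+}P(u)\,du$.

### One number governs divergence, lifetime and accuracy in excitatory networks

Call the network *supralinear excitatory* if:

- all $g_{ij}\ge0$;
- every unit can be reached from every neuron by a nonempty chain of nonzero filters;
- for each neuron, $\phi_i$ is given on $[\lambda_i,\infty)$ by a nonconstant entire power series in $u-\lambda_i$ with nonnegative coefficients, and at least one of these series is not affine.

Examples are $\phi(u)=\alpha e^u$, and $\phi(u)=\alpha\lfloor u\rfloor_+^2$ with $\lambda_i\ge0$. Inputs never fall below $\lambda_i$, so every $R$ is admissible.

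**Theorem 1.** *In a supralinear excitatory network satisfying (A1)–(A3), $0<S<\infty$, and there is $R_0$ such that $S_R=S$ for all $R\ge R_0$. For every such $R$ and every cumulant, the following hold.*

*(i) The coefficients $c_L$, $L\ge1$, are positive, and*
$$\lim_{L\to\infty}\big(c_L/L!\big)^{1/L}=1/S .$$

*(ii) As $h\to0$, $h\log\tau_R\to S$ in probability.*

*(iii) As $h\to0$,*
$$\Big|\mathcal C_h-\sum_{L<S/h}c_Lh^L\Big|\le e^{-(S-o(1))/h}.$$

Part (i) and Stirling's formula give $\min_{L\ge1}c_Lh^L=e^{-(S+o(1))/h}$. Of any two consecutive truncations, one therefore errs by at least $e^{-(S+o(1))/h}$. In this sense (iii) is optimal. Together with (ii), we obtain
$$h\log\Big(\tau_R\cdot\min_{L\ge1}c_Lh^L\Big)\longrightarrow0\quad\text{in probability}.$$

### Accuracy and divergence in networks with inhibition

One side of each statement in Theorem 1 holds for arbitrary signs. Linear stability is the only condition on the coupling strength.

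**Theorem 2.** *Assume (A1)–(A3), and let $R$ be admissible. Then $S_R>0$, and the following hold.*

*(i) $\limsup_L(|c_L|/L!)^{1/L}\le1/S$.*

*(ii) If $s<S_R$, then $\mathbb P(\tau_R\le T)\le C(1+T)e^{-s/h}$ for all $T$ and all small $h$.*

*(iii) If $0<s\le S_R$ and $s<\infty$, then as $h\to0$,*
$$\Big|\mathcal C_h-\sum_{L<s/h}c_Lh^L\Big|\le e^{-(s-o(1))/h}.$$

In particular, for each fixed $L$, the $L$-loop approximation has error $O(h^{L+1})$.

With inhibition, diagrams have both signs and might cancel. They almost never cancel enough to give convergence.

**Theorem 3.** *Fix a strongly connected graph of neurons with at least one edge. Let $g_{ij}(t)=W_{ij}g_0(t)$, where $g_0(t)\propto t^{m-1}e^{-t/\tau}$ has unit integral and $m\ge1$ is an integer. Let $\phi(u)=\alpha e^u$, or $\phi(u)=\alpha\lfloor u\rfloor_+^l$ with an integer $l\ge2$. Fix $\bar u$ with $\phi(\bar u_i)>0$, adjusting $\lambda$ as $W$ varies. Any readouts have fixed nonnegative filters, not all zero.*

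*For Lebesgue-almost every real $W$ that is supported on the graph and satisfies (A3),*
$$0<\limsup_L\big(|c_L|/L!\big)^{1/L}<\infty .$$

The case $m=2$ is the alpha-function filter of [3]. The coefficients do not depend on $h$, so the divergence also holds in the unscaled model $h=1$.

## Discussion

### How many loops are useful?

Stability of mean-field theory is enough to make the loop expansion an accurate asymptotic series, but it does not make it converge. In an excitatory network, the useful number of loops is about $S/h$, which is the logarithm of the lifetime. Ordinary Borel summation does not remove this limit. By Theorem 1(i) and Pringsheim's theorem, $\sum_Lc_Lt^L/L!$ is singular at $t=S$.

Theorem 1 also shows that these networks run away, after a time exponential in $1/h$, at every stable coupling. This suggests reading the one-loop stability boundary of [3] as a crossover at which $S/h$ ceases to be large. We have not proved that interpretation for the excitatory–inhibitory simulations of [3].

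### Limits of the results

The network is fixed while $L\to\infty$ or $h\to0$. We do not claim uniformity in its size, and we determine exponents but not prefactors.

Some sign condition is needed in Theorem 1. A self-inhibiting exponential neuron has bounded intensity and cannot run away. Yet, by Theorem 3, its expansion diverges for almost every stable weight. The exact growth rate in the presence of inhibition remains open.

## Materials and Methods

### Conventions

Inequalities between vectors are componentwise, and integrals include sums over units where appropriate. Constants may depend on the network and on parameters already fixed, but never on $L$, $T$ or $h$.

The Paley–Wiener theorem states that an integrable matrix kernel $k$ with $\det(I-\hat k(z))\ne0$ on $\operatorname{Re}z\ge0$ has an integrable resolvent [16, Ch. 2]. By (A1) and (A3), it applies to $e^{\gamma t}gD$ once $\gamma$ is decreased. Therefore
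$$|K(t)|+|K'(t)|\le Ae^{-\gamma t},\qquad t>0.\tag{4}$$

For $v\ge0$, the function $\ell(v|r)$ is homogeneous of degree one and decreasing in $r$. Since $\partial_v\ell=\log(1+v/r)$ is concave, for $c\ge1$ we have
$$\ell(cv|r)\le c^2\ell(v|r),\qquad \ell(v|r/c)\le c\,\ell(v|r).\tag{5}$$
Also $\ell(v|r)=\sup_p[pv-rb(p)]$. For $f\ge0$ and $\beta>0$, this gives
$$\int fv\le\beta^{-1}\Big(\int\ell(v|r)+\int r\,b(\beta f)\Big).\tag{6}$$

By Gronwall's inequality, a bounded subsolution of $x=z+|K|*\Omega(x)$ lies below any bounded supersolution. We call this *comparison*.

Suppose a path of cost $I\le1$ first reaches a small level $c$. Then (3), (4) and (6) give $c\le Cc^2+C\sqrt I$. This proves that $S_R>0$.

### Paths below the barrier stay bounded and relax

An *$\eta$-path* is defined like a path, with (3) replaced by $x\le\eta+|K|*(\Omega(x)+v)$.

**Lemma 4.** *Let $s<S_R$. There are $\eta_0,C,\gamma'>0$ such that, for all $0<\eta\le\eta_0$, every $\eta$-path of cost at most $s$ satisfies $x<R$. If also $v=0$ after time $t_1$, then $x(t)\le2\eta+Ce^{-\gamma'(t-t_1)}$ for $t\ge t_1$.*

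*Proof.* Fix $s<s'<S_R$ and a small $\alpha>0$, and put $c=2\eta/\alpha$. For small $\eta$ we have $c<\min(1,R)$ and $|K|*\Omega(c)\le c/2$.

Let $X$ solve (3) with control $v/(1-\alpha)$, until it reaches $R$. Convexity of $\Omega$ gives
$$\eta+|K|*\big(\Omega((1-\alpha)X+\alpha c)+v\big)\le(1-\alpha)X+\alpha c .$$
By comparison, $x\le(1-\alpha)X+\alpha c$. Since $\Psi(0)>0$, it follows that $\Psi(x)\le(1+C\alpha)\Psi(X)$.

By (5), the cost of $X$ is at most $(1+C\alpha)(1-\alpha)^{-2}s$. Choose $\alpha$ so that this is at most $s'$. Then $X$ never reaches $R$, and $x<R$.

For the decay, choose $\theta>1$ with $\theta^2s'<S_R$, and let $Y$ be the path with control $\theta v/(1-\alpha)$. Since $\Omega(\theta X)\ge\theta\Omega(X)$, we have $Y\ge\theta X$. The cost of $Y$ is at most $\theta^2s'$, so $Y<R$.

Let $Z$ be the contribution to $X$ from times before $t_1$. By (4) and (6), $Z(t)\le Ce^{-\gamma(t-t_1)}$. With convolutions now starting at $t_1$,
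$$X=Z+|K|*\Omega(X),\qquad Y\ge\theta Z+|K|*\Omega(Y).$$
For small constants $c_0$ and $\theta_0<1$, the function $Y_0=c_0e^{-\gamma(t-t_1)}$ satisfies $Y_0\ge\theta_0Z+|K|*\Omega(Y_0)$.

Choose $\kappa\in(0,1)$ with $\theta^{1-\kappa}\theta_0^\kappa=1$. The coefficients of $\Omega$ are nonnegative, so by Hölder's inequality $Y^{1-\kappa}Y_0^\kappa$ is a supersolution of the equation for $X$. Hence $X\le Ce^{-\kappa\gamma(t-t_1)}$. ∎

### Upper bound on the diagrams

The remainder estimate will require diagrams conditioned on the past. For a continuous field $z$ on $[t,T]$, let $U_{t,L}(z)$ be the coefficient of $h^L$ in (2), with $x$ replaced by $z+x$ and all vertices restricted to $(t,T]$. Thus $\mu_L(T)=U_{0,L}(0)$.

Define $U^\sharp_{t,L}$ in the same way from $|K|$, $\Psi$ and $\Omega$. The series $U^\sharp_{t,L}(|z|)$ dominates $U_{t,L}(z)$ term by term.

Call $z\ge0$ *$(\eta,q)$-controlled* if some $\eta$-path $(x,v)$ on $[0,t]$, of cost at most $q$, satisfies
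$$z(u)\le\eta+\int_0^t|K|(u-u')\big(\Omega(x)+v\big)(u')\,du',\qquad t\le u\le T .$$

**Proposition 5.** *Let $0<s<S_R$. There are $\eta,\gamma_1,C>0$ such that, for all $t\le T$, all $0\le q<s$ and every $(\eta,q)$-controlled $z$,*
$$U^\sharp_{t,L}(z)\le C\,L!\,(s-q)^{-L}.$$
*Moreover, $\mu_L=\lim_T\mu_L(T)$ exists, and $|\mu_L(T)-\mu_L|\le Ce^{-\gamma_1T}L!\,s^{-L}$.*

Theorem 2(i) follows, because $|c_L|\le\sup_TU^\sharp_{0,L+n-1}(0)$.

*Proof.* We group diagrams by where their lines begin. For each group we construct a controlled trajectory of prescribed cost and use it to bound the weight of the group.

Fix $s<s_1<S_R$ and put $\sigma=s_1-q$. Apply Lemma 4 with $s_1$, and take $2\eta\le\eta_0$.

**Step 1: summing trees and chains.** Let $x^0=z+|K|*\Omega(x^0)$ on $[t,T]$. It continues the given $\eta$-path at no cost. By Lemma 4, it exists on the whole interval, with $x^0<R$ and $x^0(u)\le2\eta+Ce^{-\gamma'(u-t)}$.

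All terms of $U^\sharp$ are nonnegative, so we may regroup them. Summing pendant trees replaces $z$ by $x^0$. Summing chains of vertices with one in-leg and one out-leg replaces $|K|$ by
$$G=|K|+|K|*\Omega'(x^0)G.$$
The observable becomes $\tilde F(x)=F(x^0+x)$. The vertex function becomes $p\tilde\Omega(x)+b(p)\tilde\Psi(x)$, where
$$\tilde\Psi(x)=\Psi(x^0+x),\qquad\tilde\Omega(x)=\Omega(x^0+x)-\Omega(x^0)-\Omega'(x^0)x .$$

For small $\eta$, Gronwall's inequality and the equivalent equation $G=|K|+G*\Omega'(x^0)|K|$ give
$$G(u,u')+|\partial_{u'}G(u,u')|\le Ce^{-\gamma(u-u')/2},\qquad u>u'.\tag{7}$$

We will use the following fact about bounded $\tilde x,v\ge0$ on $[t,T]$:
$$\tilde x\le\eta+G*(\tilde\Omega(\tilde x)+v),\quad\int\ell(v|\tilde\Psi(\tilde x))\le\sigma\quad\Longrightarrow\quad\tilde x<R.\tag{8}$$
To prove it, let $\hat x$ be the right side of the first inequality. The equation for $G$ gives
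$$x^0+\hat x\le z+\eta+|K|*(\Omega(x^0+\hat x)+v).$$
So $x^0+\hat x$ continues the given $\eta$-path to a $2\eta$-path of cost at most $s_1$, and Lemma 4 applies.

A diagram with $E$ lines and $\nu$ vertices has order $L=E-\nu$. Its vertices with two or more out-legs emit at most $2L$ lines in total. After regrouping, each of the other $\nu_1$ vertices has at least two in-legs. Thus $2\nu_1\le E\le2L+\nu_1$, and so $E\le4L$. The case $L=0$ is trivial, so assume $L\ge1$.

**Step 2: profiles.** Divide $[t,T]$, backward from $T$, into intervals of length $\delta$; the earliest may be shorter. A *cell* $a$ is a unit together with an interval. The *profile* of a diagram is the vector $k$ of the numbers $k_a$ of out-legs in each cell.

Let $w(k)$ be the total weight of the diagrams of order $L$ with profile $k$. Let $m$ be the number of occupied cells, and $d(k)$ the distance from $T$ to the earliest of them.

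For $\gamma_1\le\gamma/8$, let $\hat G(u,a)$ be the supremum of $G(u,u')e^{2\gamma_1(u-u')}$ over $u'$ in cell $a$. Every vertex is joined to time $T$ by a chain of lines. A diagram's weight is therefore at most $e^{-2\gamma_1d(k)}$ times its weight computed with $\hat G$.

Introduce variables $p_a,y_a$ for the occupied cells, and set
$$X(u)=\sum_a\hat G(u,a)y_a,\qquad\mathcal V(p,y)=\sum_a\int_a\big[p_a\tilde\Omega(X)+b(p_a)\tilde\Psi(X)\big]du .$$
Once each in-leg has chosen the cell of its partner, there are $k!=\prod_ak_a!$ pairings. With $\nu=|k|-L$, we obtain
$$e^{2\gamma_1d(k)}w(k)\le k!\,[p^ky^k]\,\tilde F(X)\frac{\mathcal V^\nu}{\nu!}\le\frac{k!}{p^ky^k}\,\tilde F(X)\frac{\mathcal V^\nu}{\nu!}.\tag{9}$$
Brackets denote coefficient extraction. The last bound holds at any positive $p,y$.

**Step 3: the sharp choice of $p$ and $y$.** Given $y\ge0$, put
$$\tilde x=\min(X,R),\qquad o_a=\int_a\tilde\Omega(\tilde x),\qquad r_a=\int_a\tilde\Psi(\tilde x)>0.$$
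For $\theta>0$, let $p_a>0$ be the unique solution of
$$p_a\big(o_a+(e^{p_a}-1)r_a\big)=\theta k_a .$$
Each $p_a$ increases from $0$ to $\infty$ with $\theta$. So exactly one $\theta$ satisfies $\sum_a\ell((e^{p_a}-1)r_a\,|\,r_a)=\sigma$.

The resulting map $y\mapsto(o_a+(e^{p_a}-1)r_a)_a$ is continuous and bounded. By Brouwer's theorem it has a fixed point, which we now use.

Set $v=(e^{p_a}-1)\tilde\Psi(\tilde x)$ on each occupied cell, and $v=0$ elsewhere. Its cost is $\sigma$, and
$$\tilde x\le X\le\hat G*(\tilde\Omega(\tilde x)+v).$$
By (7), the difference $f=\hat G-G$ is bounded, and $\int f\,du'\le C(\delta+\gamma_1)$. In (6), take $\beta$ large and then $\delta,\gamma_1$ small. This makes $f*(\tilde\Omega(\tilde x)+v)\le\eta$, uniformly in $k,z,t,T$. Fix these values of $\delta$ and $\gamma_1$.

Now (8) gives $\tilde x<R$, so $\tilde x=X$. Consequently
$$p_ay_a=\theta k_a,\qquad p\cdot y-\mathcal V=\sigma,\qquad\tilde F(X)\le(2R)^n .$$
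Insert into (9) the bounds $k_a!\le3k_a(k_a/e)^{k_a}$ and $\mathcal V^\nu/\nu!\le\theta^\nu e^{\mathcal V/\theta}$. This yields
$$e^{2\gamma_1d(k)}w(k)\le C\,\theta^{-L}e^{-\sigma/\theta}\prod_a3k_a\le C\,L!\,\sigma^{-L}\,(12L/m)^m.\tag{10}$$

**Step 4: spread-out profiles.** For large $m$ we make another choice. Put $\pi_a=k_a/|k|$, $p_a=\pi_a^{1/2}$ and $y_a=\pi_a^{1/4}$. By (7), $X\le C$ and $\int X^4\le C\sum_ay_a^4=C$. Cauchy–Schwarz then gives
$$\mathcal V\le C\sum_a\Big(p_a^2+p_a\int_aX^2\Big)\le C.$$
Also $k!\le|k|^{|k|}\prod_a\pi_a^{k_a}$ and $|k|^{|k|}/\nu!\le(2e)^{|k|}L!$. Since $\prod_a\pi_a\le m^{-m}$, (9) yields
$$e^{2\gamma_1d(k)}w(k)\le C^LL!\prod_a\pi_a^{k_a/4}\le C^LL!\,m^{-m/4}.\tag{11}$$

**Step 5: summation.** The sum of $e^{-\gamma_1d}$ over all sets of $m$ cells is at most $C^m$: order the cells in time and sum over the gaps. Each set carries at most $\binom{4L}m$ profiles.

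Use (10) for $m\le\kappa L$, where $\kappa>0$ is so small that $\sum_{m\le\kappa L}(CL/m)^{2m}\le C'(s_1/s)^L$. Use (11) for $m>\kappa L$, where $m^{-m/4}$ decays faster than any exponential in $L$. Together,
$$\sum_ke^{\gamma_1d(k)}w(k)\le C\,L!\,(s_1/s)^L\sigma^{-L}\le C\,L!\,(s-q)^{-L}.$$
This proves the first assertion. For the second, take $z=0$. If $T'>T$, then $\mu_L(T')-\mu_L(T)$ consists of diagrams with $d(k)\ge T-\delta$. ∎

### Lower bound on the diagrams: Theorem 1(i)

Assume now that the network is supralinear excitatory. Each neuron has $\bar u_i>\lambda_i$, so $\psi_i'(0)>0$. Some neuron, labelled $*$, has $\psi_*''(0)>0$. All diagrams are nonnegative, with $\psi=\Psi$ and $\omega=\Omega$.

The kernel $K_{ij}$ is a positive combination of convolutions of filters along walks from $j$ to $i$. Walks that repeat a fixed cycle show that $K_{ij}(t)>0$ for all large $t$, for every unit $i$ and neuron $j$. Fix an integer $t_*\ge2$ such that all these kernels are bounded below by a positive constant on $[t_*-1,t_*+1]$.

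**Step 1: from one leg to many.** Let $B(m,L)$ be the sum of the stationary diagrams of order $h^L$, connected or not, with $m$ labelled external legs of a special kind. Each such leg pairs, with weight $h$, only with out-legs of neuron $*$ in a fixed time interval $J$ of length one. The position of $J$ does not matter.

For some constant $c\in(0,1]$,
$$B(m,L)\ge c^mB(2m,L),\qquad B(m+2,L+1)\ge cB(m,L),$$
$$B(2,L+1)\ge cB(1,L),\qquad c_L\ge cB(1,L).\tag{12}$$
These inequalities come from the following families of diagrams, in order.

1. Attach each leg on $J+t_*$ to its own vertex $p\,\psi_*''(0)x^2/2$, and pair the $2m$ new in-legs with out-legs of $*$ in $J$.
2. Attach two of the legs to a vertex $\bar r_*p^2/2$.
3. Attach both legs to a vertex $\psi_*'(0)p^2x/2$.
4. If $n\ge2$, attach all $n$ external legs to a vertex $\psi_*'(0)p^nx/n!$. If $n=1$, use the lower bound on $K$ directly.

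In particular, $B(1,1)>0$ and $B(1,L+1)\ge c^2B(1,L)$. So $c_L>0$ for $L\ge1$.

Any even $m\ge2$ can be reduced to $2$ by repeatedly replacing it with the even member of $\{m/2,m/2+1\}$. This takes $O(\log m)$ steps, and the numbers produced sum to at most $m+O(\log m)$. Hence (12) gives, for some $j\le C\log m$,
$$B(1,L+j)\ge c^{\,m+C\log m}B(m,L).\tag{13}$$

**Step 2: a finite model.** Let $R_0$ be large. A sufficiently strong control reaches $R_0$, so $S_{R_0}<\infty$. Let $s>S_{R_0}$, and take a path of cost less than $s$ that reaches $R_0$ at an integer time. Extend it by zero into the past.

By (4), there are a neuron $j$ and an earlier interval $J'$ between consecutive integers with
$$\int_{J'}(\omega_j(x_j)+v_j)\ge R_0/C.$$
Stop the path at the end of $J'$, and put $J=J'+t_*$.

Cover the time from the start of the path to the end of $J$ by cells of length $\delta$, with $1/\delta$ an integer. Let $K_{aa'}$ be the infimum of $K$ over the cells $a,a'$. It vanishes unless $a$ is strictly later than $a'$. Replace $\psi,\omega,b$ by their Taylor polynomials of degree $1/\delta$, and put
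$$X_a=\sum_{a'}K_{aa'}y_{a'},\qquad\mathcal V=\delta\sum_a\big[p_a\omega(X_a)+b(p_a)\psi(X_a)\big],\qquad Y=\sum_{a\subset\{*\}\times J}y_a .$$
These changes only decrease the diagrams. Thus, whenever $|k|-\nu=L$,
$$B(m,L)\ge k!\,[p^ky^k]\,Y^m\mathcal V^\nu/\nu!.\tag{14}$$

For $y\ge0$, let $\mathcal I(y)=\max_{p\ge0}(p\cdot y-\mathcal V)$. The maximizer $p(y)$ is unique and continuous. So $\mathcal I$ is $C^1$, with $\nabla\mathcal I=p-\partial_y\mathcal V$. Induction over the cells in time order shows that its sublevel sets are compact.

We claim that some $y$ has $\mathcal I(y)\le s$ and $Y\ge1/c$. Up to the end of $J'$, let $p_a$ be the cell averages of $\log(1+v/\psi(x))$, and solve $y_a=\partial_{p_a}\mathcal V$ forward in time. As $\delta\to0$, Gronwall's inequality shows that $X\to x$ uniformly and $y/\delta\to\omega(x)+v$ in $L^1$. The costs converge too.

After $J'$, take $y_a=\delta\omega(X_a)$ on $\{*\}\times J$ and $y_a=0$ elsewhere. This adds no cost and gives $Y\ge R_0^2/C$, where $C$ depends only on the network. Fix $R_0$ so that this is at least $1/c$, and then fix a small $\delta$.

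**Step 3: a balanced family of diagrams.** Maximize $Y$ on $\{\mathcal I\le s\}$. At a maximizer, $\mathcal I=s$ and $cY\ge1$.

Restrict attention to the positive coordinates of $y$. The gradient of $Y$ is nonzero there. So is that of $\mathcal I$, because a latest cell with $p_a>0$ has $y_a>0$ and $\partial_{y_a}\mathcal I=p_a$. Lagrange's condition therefore holds with a multiplier $\rho>0$. Together with the optimality of $p$, it gives, for every $a$,
$$p_ay_a=p_a\partial_{p_a}\mathcal V=y_a\partial_{y_a}\mathcal V+\rho\,y_a\partial_{y_a}Y.\tag{15}$$

Write $\mathcal V=\sum_e\mathcal V_e$ as a sum of monomials. Keep only those monomials of $\mathcal V$ and $Y$ that are positive at $(p,y)$. Consider using $\mathcal V_e$ exactly $\nu_e$ times, and the term $y_a$ of $Y$ exactly $m_a$ times. Call this choice *balanced* if, for each $a$, the variables $p_a$ and $y_a$ have the same total exponent $k_a$. A balanced integer choice contributes
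$$\frac{k!}{p^ky^k}\cdot m!\prod_a\frac{y_a^{m_a}}{m_a!}\cdot\prod_e\frac{\mathcal V_e(p,y)^{\nu_e}}{\nu_e!}\tag{16}$$
to (14).

By (15), the real choice $\nu_e=t\mathcal V_e(p,y)$, $m_a=t\rho y_a$ is balanced, with $k_a=tp_ay_a$ and $L=ts$. For this choice, Stirling's formula gives the logarithm of (16) as
$$(|k|-\nu)(\log t-1)+m\log Y+O(\log t)=L\log\frac L{es}+m\log Y+O(\log L).$$

Balance is a homogeneous linear condition with integer coefficients. So there are positive rational balanced choices arbitrarily close to this one. The coefficient of $L$ in Stirling's formula depends continuously on the choice. For each $\varepsilon>0$, integer multiples of a nearby rational choice therefore give
$$B(m,L)\ge e^{-\varepsilon L}L!\,s^{-L}Y^m .$$
This holds for all large $L$ in an arithmetic progression, with $m$ even and proportional to $L$.

Apply (13), using $cY\ge1$. The inequality $B(1,L+1)\ge c^2B(1,L)$ then extends the bound to all large orders. The order is shifted by $O(\log L)$ in total, which costs only a factor $e^{o(L)}$.

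Letting $\varepsilon\to0$ and $s\downarrow S_{R_0}$, and using Theorem 2(i), we obtain
$$\frac1{S_{R_0}}\le\liminf_L\Big(\frac{c_L}{L!}\Big)^{1/L}\le\limsup_L\Big(\frac{c_L}{L!}\Big)^{1/L}\le\frac1S\le\frac1{S_{R_0}} .$$
This proves Theorem 1(i), and shows that $S_R=S<\infty$ for $R\ge R_0$. ∎

### Converting spike noise into a control

Return to a general network, with $R$ admissible and $0<s<S_R$. Stop all processes at $\tau_R$. Define the martingales $\Xi_j(t)=hN_j(t)-\int_0^t\psi_j(x_j)$, and the field left by the past,
$$z_t(u)=\int_{[0,t]}K(u-u')\big(d\Xi(u')+\omega(x(u'))\,du'\big),\qquad u\ge t .$$
Solving the linear part of (1) gives $x(t)=z_t(t)$.

Fix $\zeta>0$. For each unit, cut time into *pieces*. A piece ends at the next integer, or when the increment of $\Xi_j$ since its start first reaches $\zeta$ in absolute value. It is *active* if it ends in the second way.

For an active piece, let $\Lambda$ be the integral of $\psi_j(x_j)$ over it. Almost surely $0<\Lambda\le C$. Give the piece the *charge* $\ell(\zeta|\Lambda)$, which is at least some constant $q_0>0$. Let $Q_t$ be the total charge completed by time $t$, and put $m_0=\lceil s/q_0\rceil$.

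**Lemma 6.** *(a) Let $\varepsilon>0$ and $q\le s$. In any window of length $T\ge1$ with integer endpoints, the total charge is at least $q$ with probability at most $CT^{m_0}e^{-(q-\varepsilon)/h}$.*

*(b) Fix $t\le\tau_R$. Put $v_j=\zeta\psi_j(x_j)/\Lambda$ on active pieces completed strictly before $t$, and $v_j=0$ elsewhere. On each such piece, the cost of $(|x|,v)$ is at most its charge. Suppose that at most $m_0$ such pieces lie between any two consecutive integers, and that $h\le\zeta/(m_0+1)$. Then, for $t'\le t$ and $u\ge t'$,*
$$|z_{t'}(u)|\le C_1\zeta+\int_0^{t'}|K|(u-u')\big(\Omega(|x|)+v\big)(u')\,du',\tag{17}$$
*where $C_1$ depends only on the network.*

*Proof.* (a) On this event, some set of at most $m_0$ active pieces has total charge at least $q$, even after each charge is capped at $s$. Record for each piece its unit, its interval between integers, its rank in that interval and the sign of its increment. Also record its capped charge, rounded down to a multiple $q'$ of $\varepsilon/m_0$. Taking the earliest pieces, all ranks are at most $m_0$, so there are at most $CT^{m_0}$ records.

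Fix a record. For each piece with $q'>0$, define $\Lambda'$ by $\ell(\zeta|\Lambda')=q'$. Put $p_j=\pm\log(1+\zeta/\Lambda')$ on that piece, with the recorded sign, and $p_j=0$ elsewhere. This process is predictable, so
$$\exp\Big(h^{-1}\int\big[p\,d\Xi-b(p)\psi(x)\,dt\big]\Big)$$
is a supermartingale.

If the record occurs, each of these pieces has $\Lambda\le\Lambda'$. Since $b(p)\le b(|p|)$, it contributes at least $|p|\zeta-b(|p|)\Lambda'=q'$ to the integral. The record therefore has probability at most $e^{-(q-\varepsilon)/h}$.

(b) The cost bound follows from $\psi(x)\le\Psi(|x|)$ and the homogeneity of $\ell$.

Give $v_j$ the sign of the increment on each piece, and subtract its integral from $\Xi_j$. The difference changes by at most $h$ across each of these pieces, and by at most $2\zeta+h$ within any piece. It thus stays within $3\zeta$ of its value at the preceding integer. Integrating by parts between consecutive integers and summing with (4) proves (17). ∎

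### The lifetime: Theorems 2(ii) and 1(ii)

**Lower bound.** Choose a small $\eta\le\eta_0$, put $\zeta=\eta/(2C_1)$, and then choose a large integer $T_0$. By Lemma 6(a), outside an event of probability $C(1+T)e^{-(s-\varepsilon)/h}$, every integer window of length $m_0T_0$ starting by time $T$ has charge less than $s$. We show that then $\tau_R>T$.

Mark the intervals between consecutive integers that contain an active piece. Group them into clusters, separated by gaps of length at least $T_0$. Each cluster has fewer than $m_0$ marked intervals, since otherwise a window would have charge at least $s$. So each cluster fits in one window and has charge less than $s$.

Suppose $\tau_R\le T$, and apply (17) with $t=\tau_R$. Put $t_1=0$, and for $l\ge2$ let $t_l$ be the start of the $l$th cluster. We claim that times before $t_l$ contribute at most $\eta/2$ to the integral in (17), for all $u\ge t_l$. This is trivial for $l=1$.

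If the claim holds for $l$, then $(|x|,v)$ is an $\eta$-path of cost less than $s$ from $t_l$ until the next cluster or $\tau_R$. By Lemma 4, $|x|<R$ there. Moreover, $|x|\le2\eta+Ce^{-\gamma'T_0/2}$ during the last $T_0/2$ time units before $t_{l+1}$. Since $\Omega$ vanishes to second order, times before $t_{l+1}$ contribute at most
$$C\big(\eta+e^{-\gamma'T_0/2}\big)^2+C_\eta e^{-\gamma T_0/2}.$$
Here $C$ is independent of $\eta$, so our choices make this at most $\eta/2$.

The induction gives $|x(\tau_R)|<R$, a contradiction. As $s<S_R$ and $\varepsilon>0$ were arbitrary, Theorem 2(ii) follows.

**Upper bound in excitatory networks.** Let $R\ge R_0$. Take a path $(x,v)$ of duration $T_2$ and cost less than $S+\varepsilon$ that reaches $R+1$. Put $p=\log(1+v/\psi(x))$.

Divide time into blocks of length $T_1+T_2$. In each block, start an auxiliary network with an empty spike history, and stop it when some component of its input deviation $x^e$ reaches $R$. Build it and the original network by thinning the same Poisson measures. The filters are nonnegative and the transfer functions increasing, so the original network dominates the auxiliary one until $\tau_R$. Different blocks are independent.

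In block time,
$$x^e=z^e+K*(d\Xi^e+\omega(x^e)),$$
where $z^e$ is deterministic and decays exponentially. The noiseless solution lies below $0$ by monotonicity. It lies above $z^e$ because convexity gives $\omega\ge0$. Hence it decays exponentially.

Now multiply the auxiliary intensities by $e^{p(t-T_1)}$ during the last $T_2$ time units. Under this changed law the martingale terms have variance $O(h)$. By Gronwall's inequality, $x^e$ converges in probability to the deterministic solution, uniformly up to the stopping time. For large fixed $T_1$, that solution is arbitrarily close to $x(\cdot-T_1)$ on the last part of the block.

With probability tending to one under the changed law, the auxiliary network therefore reaches $R$. On the same event, $h$ times the log likelihood ratio is
$$\int\psi(x^e)\,(pe^p-e^p+1)\,dt+o(1)\le S+2\varepsilon .$$
Under the original law, each block thus reaches $R$ with probability at least $e^{-(S+3\varepsilon)/h}$. Independence gives $\mathbb P(\tau_R>e^{(S+4\varepsilon)/h})\to0$. With Theorem 2(ii), this proves Theorem 1(ii). ∎

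### The remainder: Theorems 2(iii) and 1(iii)

We follow the expansion of the conditional moment along the true trajectory, and lower its truncation order whenever the noise uses up part of the barrier.

Let $0<s<S_R$. Take $\eta$ from Proposition 5, and put $\zeta=\eta/(2C_1)$. Define
$$M_t=\big\lfloor(s-Q_t)_+/h\big\rfloor,\qquad H_t=\sum_{L<M_t}h^LU_{t,L}(z_t).$$

While $Q_{t-}<s$, Lemmas 4 and 6(b) show that $t<\tau_R$. They also show that $|z_{t-}|+\eta/2$ and $|z_t|+\eta/2$ are $(\eta,Q_{t-})$-controlled.

Let $\nabla_j$ be the derivative in $z$ along $K_{\cdot j}(\cdot-t)$, and put $\rho=\eta/(2A)$ and $\sigma=s-Q_{t-}$. At both $z_{t-}$ and $z_t$, Proposition 5 and Cauchy's estimate give
$$\frac1{l!}\,|\nabla_j^{\,l}U_{t,L}|\le C\rho^{-l}L!\,\sigma^{-L},\qquad l\ge0.\tag{18}$$
Stirling's formula also gives
$$L!\,(h/\sigma)^L\le Ch^{-1}e^{-L}\qquad\text{for }L\le\sigma/h.\tag{19}$$

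Differentiating a diagram in $t$ places one vertex at time $t$. Its in-legs must all be factors $z_j(t)$, and each of its out-legs acts as $h\nabla_j$. The formal series $U_t=\sum_Lh^LU_{t,L}$ therefore satisfies, order by order,
$$\partial_tU_t+\sum_j\Big[\omega_j(z_j(t))\nabla_j+h^{-1}\psi_j(z_j(t))\,b(h\nabla_j)\Big]U_t=0.\tag{20}$$

The operator in (20) also gives the true drift of a function of $(t,z_t)$, since a spike of unit $j$ adds $hK_{\cdot j}(\cdot-t)$ to $z_t$. We apply the change-of-variables formula for jump processes to each degree in $z$, where there are finitely many diagrams. The sum over degrees is justified by dominated convergence, because Proposition 5 holds at the strictly larger field $|z|+\eta/2$.

Put $M=M_{t-}$. By (20), all terms of order below $h^M$ cancel from the drift of $H$. What remains is
$$\sum_j\psi_j(x_j)\sum_{L<M}\ \sum_{l>M-L}\frac{h^{L+l-1}}{l!}\nabla_j^{\,l}U_{t,L}.$$
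For $h\le\rho/2$, (18) and (19) bound its absolute value by
$$C\,M!\Big(\frac h\sigma\Big)^M\sum_{L<M}\Big(\frac\sigma\rho\Big)^{M-L}\frac{L!}{M!}\le Ce^{s/\rho}M!\Big(\frac h\sigma\Big)^M\le Ch^{-1}e^{-M}.$$

The order $M_t$ drops at most $m_0$ times. By (18) and (19), the terms discarded at a drop sum to at most $Ch^{-1}e^{-M_t}$ in absolute value. The martingale part of $H$ has bounded integrand and so has mean zero.

At the two ends, $H_0=\sum_{L<M_0}\mu_L(T)h^L$ and $H_T=F\,\mathbf 1_{\{M_T\ge1\}}$. Since $M_t$ is nonincreasing,
$$\Big|\mathbb E[F;M_T\ge1]-\sum_{L<M_0}\mu_L(T)h^L\Big|\le Ch^{-1}(1+T)\,\mathbb E\,e^{-M_T}.$$
By Lemma 6(a),
$$\mathbb E\,e^{-M_T}\le\sum_{l\le M_0}e^{-l}\,\mathbb P\big(Q_T\ge s-(l+1)h\big)\le Ch^{-1}(1+T)^{m_0}e^{-(s-\varepsilon)/h}.$$
This also bounds $\mathbb P(M_T=0)$.

We have $\{M_T\ge1\}\subset\{\tau_R>T\}$, and $|F|\le R^n$ on the latter event. Since $hT\to\infty$, Proposition 5 allows us to replace $\mu_L(T)$ by $\mu_L$. Since $h\log T\to0$, we conclude that
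$$\mathbb E[F\mid\tau_R>T]=\sum_{L<M_0}\mu_Lh^L+O\big(e^{-(s-2\varepsilon)/h}\big).$$

A cumulant is a polynomial in moments, and the same polynomial in the formal moment series selects the connected diagrams. By (19), each retained term of order $L$ is at most $Ch^{-1}e^{-L}$. Products of total order at least $M_0$ thus contribute at most $h^{-C}e^{-M_0}$. Dividing by $h^{n-1}$ and shifting the truncation by a bounded number of orders proves Theorem 2(iii) for $s<S_R$.

For $s=S_R<\infty$, apply this result with $s'<s$. By Theorem 2(i), each term with $s'/h\le L<s/h$ is at most $Ch^{-1}e^{-L}(s/s')^L$. Letting $s'\uparrow s$ completes the proof. Theorem 1(iii) is the case $s=S_R=S$. ∎

### Divergence for almost every weight matrix: Theorem 3

We adapt the potential-theoretic approach to generic divergence used by Pérez-Marco for normal forms [17].

Let $\mathcal U$ be the set of complex matrices $W$ that are supported on the graph and satisfy (A3). This condition says that no eigenvalue of $DW$ lies in $\{(1+\tau z)^m:\operatorname{Re}z\ge0\}$. That set is closed, and is mapped into itself by multiplication by real numbers at least $1$. Hence $\mathcal U$ is open and star-shaped about $0$.

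Between neurons, $K$ is built from the exponential of a stable matrix that depends affinely on $W$. So $K$ is holomorphic in $W$, and $|K|\le Ae^{-\gamma t}$ locally uniformly on $\mathcal U$. Each $c_L(W)$ is therefore holomorphic.

The proofs of $S_R>0$, Lemma 4 and Proposition 5 apply unchanged with $|K|$ replaced by $Ae^{-\gamma t}$. It follows that the plurisubharmonic functions
$$f_L(W)=L^{-1}\log|c_L(W)/L!|$$
are locally uniformly bounded above.

Let $f=\limsup_Lf_L$, and let $f^*$ be its upper semicontinuous regularization. A small matrix with positive entries on all edges gives a supralinear excitatory network. There $f>-\infty$, by Theorem 1(i). Thus $f^*$ is plurisubharmonic and not identically $-\infty$ on the connected set $\mathcal U$.

The Bedford–Taylor theorem states that, for such an upper limit, $\{f<f^*\}$ is pluripolar [18]. So $\{f=-\infty\}$ is pluripolar. A pluripolar set meets the real subspace in a set of Lebesgue measure zero; this follows by Fubini's theorem from the fact that polar subsets of a line have zero length. Hence $f$ is finite at almost every real $W\in\mathcal U$. ∎

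## References

1. Hawkes AG. Spectra of some self-exciting and mutually exciting point processes. Biometrika. 1971;58:83–90.
2. Jovanović S, Hertz J, Rotter S. Cumulants of Hawkes point processes. Phys Rev E. 2015;91:042802.
3. Ocker GK, Josić K, Shea-Brown E, Buice MA. Linking structure and activity in nonlinear spiking networks. PLoS Comput Biol. 2017;13:e1005583. arXiv:1610.03828.
4. Kordovan M, Rotter S. Spike train cumulants for linear-nonlinear Poisson cascade models. arXiv:2001.05057.
5. Gerhard F, Deger M, Truccolo W. On the stability and dynamics of stochastic spiking neuron models: nonlinear Hawkes process and point process GLMs. PLoS Comput Biol. 2017;13:e1005390.
6. Todorov D, Truccolo W. Stability of stochastic finite-size spiking-neuron networks: comparing mean-field, 1-loop correction and quasi-renewal approximations. arXiv:1912.05543.
7. Bender CM, Wu TT. Anharmonic oscillator. II. A study of perturbation theory in large order. Phys Rev D. 1973;7:1620–1636.
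8. Lipatov LN. Divergence of the perturbation-theory series and the quasi-classical theory. Sov Phys JETP. 1977;45:216–223.
9. Harrell E, Simon B. The mathematical theory of resonances whose widths are exponentially small. Duke Math J. 1980;47:845–902.
10. Spencer T. The Lipatov argument. Commun Math Phys. 1980;74:273–280.
11. Magnen J, Rivasseau V. The Lipatov argument for $\phi^4_3$ perturbation theory. Commun Math Phys. 1985;102:59–88.
12. Harper P, McKane AJ. Asymptotic behavior of the perturbation expansion in critical dynamics. Phys Rev B. 1995;51:14907–14918.
13. Honkonen J, Komarova MV, Nalimov MYu. Large-order asymptotes for dynamic models near equilibrium. arXiv:hep-th/0406168.
14. Delattre S, Fournier N, Hoffmann M. Hawkes processes on large networks. Ann Appl Probab. 2016;26:216–261.
15. Gao F, Zhu L. Some asymptotic results for nonlinear Hawkes processes. arXiv:1702.05852.
16. Gripenberg G, Londen SO, Staffans O. Volterra Integral and Functional Equations. Cambridge University Press; 1990.
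17. Pérez-Marco R. Convergence or generic divergence of the Birkhoff normal form. Ann Math. 2003;157:557–574.
18. Bedford E, Taylor BA. A new capacity for plurisubharmonic functions. Acta Math. 1982;149:1–40.
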